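# Loss Barriers at Inferior Actions in Multi-Round Value Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Round Value Factorization (MRVF) clips the payoff at the value of the preceding action, so that inferior actions cease to be stable points. This guarantee assumes an ideal QMIX that returns a global minimizer of the loss. We determine how far it extends to continuous descent, for one fixed history and the exact expected loss. For mixers that approximate the whole ideal class, it fails at every exploration rate. In random games with $n$ agents, a fixed number of actions each and $N$ joint actions, almost every inferior action is enclosed by a loss barrier when between order $\log n$ and $o(N/n)$ actions are superior. For mixers with convex activations, tabular utilities and a free bias, no inferior action has a barrier if the centralized exploration rate is at most $1/n$, and this rate is optimal within a factor of two. Finally, consider a one-hidden-layer mixer of width at least $2N$ with tabular utilities and a nondecreasing, locally Lipschitz activation. Some game-independent exploration rate removes all these barriers if and only if the slope of the activation is nondecreasing up to a constant factor.

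## 1. Introduction

Value factorization lets a team select a joint action by maximizing one utility per agent. Monotonic factorizations such as VDN (Sunehag et al., 2018) and QMIX (Rashid et al., 2018) can, however, settle on poor actions. Tao et al. (2026) propose MRVF as a remedy. Each round after the first fits the positive part of the payoff increment over the preceding action. Their Theorem 5.3 states that, when exploration is small, an action with zero increment is not a stable point of ideal QMIX.

Ideal QMIX can reorder the agents' actions in one jump. A trained network has to pass through a tie between two utilities, and a tie forces two entire slices of the fitted table to coincide. Table 1 shows that this can make the loss rise before it falls. It is therefore unclear whether the ideal assumption can be removed.

| Target | Best fit with $u$ greedy | Best fit with $u$ greedy and a tie | Fit with both rankings reversed |
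|:-:|:-:|:-:|:-:|
| $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ | $\begin{pmatrix}2/9&2/9\\2/9&0\end{pmatrix}$ | $\begin{pmatrix}1/5&1/5\\1/5&1/5\end{pmatrix}$ | $\begin{pmatrix}0&2/3\\2/3&2/3\end{pmatrix}$ |
| Loss | $7/45\approx0.156$ | $4/25=0.160$ | $1/15\approx0.067$ |

*Table 1. The top-left action $u$ has weight $0.7$ and the others have weight $0.1$. Global minimization leaves $u$. Descent from the first fit cannot.*

One might expect the guarantee to return as the mixer approaches the ideal function class. **We prove that it fails for that class and holds for weaker mixers.** Throughout, we fix one history and use the exact expected loss.

**1) Expressive mixers keep inferior actions stable.** One game defeats every universal monotonic mixer, and even a single sigmoid unit, under every full-support exploration distribution (Theorem 4.2). For universal mixers, such barriers are typical in random games over a wide range of clipping levels (Theorem 4.4).

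**2) Convex activations remove the barrier.** With tabular utilities, a free bias and centralized exploration $\epsilon\le1/n$, descent can always bring an inferior greedy action to a tie. This holds at every width and depth, and it covers the ELU mixer of the original QMIX. With $m$ actions per agent, the rate cannot be raised above $m/((m-1)n)$ (Theorem 5.1).

**3) One number decides the question for wide shallow mixers.** Let $\kappa$ be the largest factor by which the slope of a nondecreasing, locally Lipschitz activation falls from left to right. With tabular utilities and width at least $2m^n$, a game-independent exploration rate suffices exactly when $\kappa<\infty$. For $2\times2$ games, the threshold is exactly $4/(\kappa+3)$ (Theorem 5.2).

## 2. Related Work

**Idealized Factorization.** Rashid et al. (2020) model QMIX as a least-squares projection onto all monotonic tables. Wang et al. (2021) analyze linear factorization. Wan et al. (2022) study self-transitions of the greedy action and reshape inferior targets to remove suboptimal ones. Tao et al. (2026) develop the stable-point framework and the clipped target that we study.

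**Optimization of Factorized Values.** Ye et al. (2022) prove that gradient descent can converge to a suboptimal policy for any factorization with a complete function class. Hu et al. (2025) study gradient flow for unconstrained mixers. Li (2026) examines clipped advantages in policy updates.

**Monotonic Networks and Loss Landscapes.** Min–max networks are universal for monotonic functions (Sill, 1997), whereas nonnegative weights with convex activations impose further shape constraints (Dugas et al., 2009). Our barriers adapt the notion of a spurious valley. The use of idle hidden units in Lemma B.2 comes from the same literature (Freeman & Bruna, 2017; Venturi et al., 2019).

## 3. Background

### 3.1. One Round of MRVF

There are $n\ge2$ agents with $m\ge2$ actions each. The joint action space $\mathcal U$ has size $N=m^n$, and $d(u,v)$ counts the agents on which $u$ and $v$ differ. A *table* is a function $\mathcal U\to\mathbb R$.

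After a round has selected $\bar u$, the next round fits
$$y(v)=\max\{Q_{\rm jt}(v)-Q_{\rm jt}(\bar u),0\}.$$
A *clipped target* is a table $y\not\equiv0$ with minimum $0$. Each one arises in this way, by taking $Q_{\rm jt}=y$. An action is *inferior* if its target is zero and *superior* otherwise.

While the greedy action is $u$, the loss of a table $q$ is
$$L_u(q)=\sum_v\pi_u(v)\,(q(v)-y(v))^2,$$
where $\pi_u$ has full support. MRVF uses the centralized $\epsilon$-greedy policy
$$\pi_u(v)=(1-\epsilon)\mathbf 1\{v=u\}+\epsilon/N,\qquad 0<\epsilon\le1.\tag{1}$$

### 3.2. Monotonic Value Factorization

A *monotonic factorization* assigns to each parameter $\theta$ utilities $Q_i$ and a table
$$q_\theta(v)=f_\theta(Q_1(v_1),\dots,Q_n(v_n)),$$
where $f_\theta$ is nondecreasing in each argument. The utilities and the table depend continuously on $\theta$. We write $L_u(\theta)=L_u(q_\theta)$. An action $u$ is *greedy* if each $u_i$ maximizes $Q_i$. The utilities are *tabular* if their entries are free parameters.

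A *ranking* is a total order on each agent's actions. It induces a product order on $\mathcal U$. A table is *approximable* if it is a limit of tables $q_\theta$. The factorization is *universal* if every table that is nondecreasing for some ranking is approximable. These tables form the ideal QMIX class.

A *shallow mixer* of width $H$ has tabular utilities and
$$q_\theta(v)=b+\sum_{j=1}^Hc_j\,h\Big(\beta_j+\sum_iw_{ji}Q_i(v_i)\Big),\qquad c_j,w_{ji}\ge0.\tag{2}$$
All displayed coefficients are trainable. The activation $h$ is nondecreasing and locally Lipschitz.

## 4. A Barrier Theory for the Suboptimality of Expressive Mixers

In this section, we define stability under descent and show that clipping does not prevent it. All proofs are in Appendix B.

### 4.1. Stability of the Greedy Action under Descent

**Definition 4.1 (Trap).** An action $u$ is a *trap* if there are $\theta_0$ and $\ell>L_u(\theta_0)$ such that $u$ is the unique greedy action along every continuous path that starts at $\theta_0$ and stays in $\{L_u<\ell\}$. A factorization is *safe at $\epsilon$* if, under policy (1), no clipped target has an inferior trap.

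The exploration policy does not change while $u$ is the unique greedy action. Continuous training from $\theta_0$ that never increases the current loss therefore selects $u$ forever. If $u$ is inferior, the early termination rule of MRVF returns the preceding action, however many rounds remain.

Safety is the counterpart for descent of Theorem 5.3 of Tao et al. (2026). It requires one exploration rate to serve all games, whereas their threshold may depend on the game.

### 4.2. Suboptimality of Universal and Saturating Mixers

Our first example is a single game that works for all exploration rates. It rewards the team when exactly one agent deviates from $u$. Its smallest case is the XOR game (see Fu et al., 2022) in Table 1.

**Theorem 4.2.** *Let $y(v)=\mathbf 1\{d(u,v)=1\}$, and let $\pi_u$ be any full-support distribution. The inferior action $u$ is a trap for every universal monotonic factorization. It is also a trap for every shallow mixer with $H\ge1$ and a bounded, nonconstant activation.*

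Thus the team can remain at payoff zero although any single deviation is optimal. For universal mixers, the set of superior actions alone can certify a trap.

**Theorem 4.3.** *Let $y$ be a clipped target with superior set $S$, and fix a ranking with top action $u$. Suppose that each action of each agent, other than that agent's lowest action, occurs in a minimal element of $S$. Then $u$ is a trap for every universal monotonic factorization and every full-support $\pi_u$.*

The proof shows that, once the table is close enough to the best fit for this ranking, descent cannot change any agent's ranking. The hypothesis is typical in random games.

**Theorem 4.4.** *Fix $m$ and an integer $R$ with $4m\ln n\le R<N$. Draw the payoffs independently from a continuous distribution, and clip at the $(R+1)$-st largest. For each fixed ranking, with probability*
$$1-O_m\!\left(\frac{nR}{N}+\frac{\ln n}{n}\right),$$
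*its top action is inferior and the hypothesis of Theorem 4.3 holds.*

*In particular, let $n\to\infty$ with $R=o(N/n)$. With probability $1-o(1)$, all but $o(N)$ joint actions are inferior traps, simultaneously for all universal monotonic factorizations and all full-support exploration distributions.*

## 5. Removing the Barrier with Restricted Mixers

In Table 1, an agent has no effect on the first fit at the greedy action, but it has an effect further down. Moving that agent to a tie therefore gains nothing at the top and spoils the fit elsewhere. We now study mixers that exclude this pattern.

### 5.1. Mixers with Increasing Differences

A function $f$ has *increasing differences* if, for each $i$ and $\delta>0$, the increment $f(x+\delta e_i)-f(x)$ is nondecreasing in the other coordinates. Every feedforward network with nonnegative weights and nondecreasing convex activations has this property (Appendix B.3).

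**Theorem 5.1.** *Let $q_\theta(v)=b+f_\vartheta(Q_1(v_1),\dots,Q_n(v_n))$, with tabular utilities and a free bias $b$. Suppose that every $f_\vartheta$ is nondecreasing, locally Lipschitz and has increasing differences. Use policy (1).*

*(a) The factorization is safe at every $\epsilon\le1/n$. From any parameter whose unique greedy action $u$ is inferior, a path of nonincreasing loss reaches a tie for the greedy action. The path changes only $b$ and one entry $Q_i(u_i)$, where $i$ depends only on $y$ and $u$.*

*(b) In the setting of (a), suppose also that $q_\theta$ is continuously differentiable in $\theta$. Put $D=\partial q_\theta(u)/\partial Q_i(u_i)$ and $\bar y=N^{-1}\sum_vy(v)$. Then*
$$\|\nabla L_u\|^2\ge\gamma^2\frac{D^2}{1+D^2},\qquad \gamma=2\epsilon\bar y\Big(\frac1n-\epsilon+\frac\epsilon N\Big)>0.$$
*Hence gradient flow from $\theta_0$ along which $D\ge D_0>0$ keeps $u$ uniquely greedy for time at most $L_u(\theta_0)(1+D_0^{-2})/\gamma^2$.*

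*(c) If all additive tables are approximable, the factorization is not safe at any $\epsilon>\frac{m}{(m-1)n}$.*

Part (c) applies to VDN. It also applies to shallow mixers with nonconstant convex $h$, by linearizing $h$ at a point of positive slope. The final exploration rate $0.05$ used by Tao et al. (2026) satisfies (a) for up to 20 agents.

### 5.2. Classification of Activations

Convexity is not necessary for safety. Let $\kappa(h)\in[1,\infty]$ be the least $K\ge1$ such that
$$h(x+\delta)-h(x)\le K\,\big(h(z+\delta)-h(z)\big)\qquad\text{for all }x\le z,\ \delta>0,\tag{3}$$
with $\kappa(h)=\infty$ if there is none.

**Theorem 5.2.** *Consider the shallow mixer (2) with a nondecreasing, locally Lipschitz activation $h$, and let $\kappa=\kappa(h)$.*

*(a) For any $H\ge1$, it is not safe at $\epsilon$ if $\kappa>4(n+1)N/\epsilon$.*

*(b) If $\kappa<\infty$ and $H\ge2N$, it is safe at every $\epsilon\le\big(1+N\kappa(2\kappa^2)^N\big)^{-1}$.*

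*(c) If $n=m=2$ and $H\ge8$, it is safe at $\epsilon$ if and only if $\epsilon\le4/(\kappa+3)$.*

*In particular, for $H\ge2N$ the mixer is safe at some $\epsilon>0$ if and only if $\kappa<\infty$.*

| Activation | $\kappa$ | Safe exploration rates |
|---|:-:|---|
| ReLU, standard ELU, softplus | $1$ | all $\epsilon\le1/n$, at any width |
| $z+\frac12\sin z$ | $3$ | all sufficiently small $\epsilon$, if $H\ge2N$ |
| sigmoid, tanh, ReLU6, arsinh, $z^3$ | $\infty$ | none, at any width |

*Table 2. Consequences for shallow mixers.*

## 6. Conclusion

We asked whether the mechanism of MRVF survives when global minimization is replaced by descent. For a fixed history and the exact loss, the answer depends on the mixer. Universal mixers admit inferior traps at every exploration rate. Convex activations with tabular utilities and a free bias exclude them at rates of order $1/n$. For wide shallow mixers, finiteness of $\kappa(h)$ is the exact condition for a game-independent guarantee. Making the QMIX mixer more expressive can therefore remove the property on which multi-round improvement relies.

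## Appendix A. Relationship to Existing Work

**Relationship to MRVF.** Our negative results do not contradict Theorem 5.3 of Tao et al. (2026), which concerns global minimizers. They show that global minimization is indispensable for the function class assumed there. Theorem 5.1 gives a guarantee for the original QMIX mixer without that assumption.

**Relationship to Ye et al. (2022).** Their Theorem 4.2 is the closest earlier obstruction to descent, and the idea that decentralized maximization obstructs local search appears there. That theorem requires a complete function class, so it excludes monotonic mixers. Our results concern monotonic mixers, with the target clipped and exploration tied to the greedy action, and they include converses.

**Relationship to Wan et al. (2022).** They destabilize suboptimal actions by reshaping inferior targets. Their calculation for monotonic decomposition uses a mixer that is affine in the utilities at each state. The barriers of Section 4 arise from nonlinearity of the mixer.

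## Appendix B. Proofs

We write $L=L_u$ and use the inner product weighted by $\pi_u$, so that $L(q)=\|q-y\|^2$. Under policy (1), the *rescaled weights* are obtained by multiplying by $N/\epsilon$. They equal $1$ away from $u$, and at $u$ they equal
$$\rho=1+N(1-\epsilon)/\epsilon\in[1,N/\epsilon].$$
Rescaling does not affect which actions are traps.

### B.1. The Barrier Lemma

A *pattern* $\Gamma$ is one of two sets of triples $(i,a,a')$:

- The *star* at $u$ consists of all $(i,u_i,a')$ with $a'\ne u_i$.
- The *chain* of a ranking with top $u$ consists of all $(i,a,a')$ with $a$ immediately above $a'$.

Let $\Theta_\Gamma$ be the set of parameters with $Q_i(a)>Q_i(a')$ for all triples. On this set, $u$ is uniquely greedy. The *wall* is the set where all these inequalities hold weakly and at least one is an equality.

Let $M_\Gamma$ be the closed convex cone of tables with $q(a,v_{-i})\ge q(a',v_{-i})$ for all triples and all $v_{-i}$. Let $T_\Gamma\subset M_\Gamma$ be the closed set where, for some triple, equality holds for all $v_{-i}$. A parameter on the wall has $q_\theta\in T_\Gamma$.

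**Lemma B.1.** *The action $u$ is a trap in either of the following cases.*

*(a) There are $\theta_0\in\Theta_\Gamma$ and $\ell>L(\theta_0)$ with $L\ge\ell$ on the wall.*

*(b) Some approximable $q^*\in M_\Gamma\setminus T_\Gamma$ satisfies $L(q_\theta)\ge L(q^*)+\|q_\theta-q^*\|^2$ on the wall. This inequality holds in particular when $q^*$ is the projection of $y$ onto $M_\Gamma$.*

*Proof.* A path that leaves $\Theta_\Gamma$ meets the wall at its first exit time. This proves (a).

For (b), take $\ell=L(q^*)+\operatorname{dist}(q^*,T_\Gamma)^2>L(q^*)$. If $q_{\theta_0}$ is close enough to $q^*$, its loss is below $\ell$. Moreover, each triple then has some $v_{-i}$ with $q_{\theta_0}(a,v_{-i})>q_{\theta_0}(a',v_{-i})$. Monotonicity forces $Q_i(a)>Q_i(a')$, so (a) applies. The last assertion is the usual inequality for projection onto a convex set. ∎

### B.2. Theorems on Expressive Mixers

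**Proof of Theorem 4.2.** Use the star at $u$. Let $S=\{v:d(u,v)=1\}$, and put
$$t=\frac{\pi_u(S)}{\pi_u(S)+\pi_u(u)}\in(0,1),\qquad q^*(v)=t\,\mathbf 1\{d(u,v)\le1\}.$$
Then $q^*\in M_\Gamma$. For every $q\in M_\Gamma$,
$$\langle y-q^*,q\rangle=(1-t)\sum_{v\in S}\pi_u(v)\,(q(v)-q(u))\le0,$$
with equality at $q=q^*$. Hence $q^*$ is the projection of $y$ onto $M_\Gamma$.

If exactly one agent other than $i$ deviates, any deviation of $i$ changes $q^*$ from $t$ to $0$. Thus $q^*\notin T_\Gamma$.

A universal factorization approximates $q^*$. For bounded nonconstant $h$, take $Q_i(a)=-\mathbf 1\{a\ne u_i\}$. As $\lambda\to\infty$, the unit $h(\lambda(\frac32-d(u,v)))$ tends to $h(+\infty)$ when $d(u,v)\le1$ and to $h(-\infty)$ otherwise. A positive scaling and a bias turn this limit into $q^*$. Lemma B.1(b) completes the proof. ∎

**Proof of Theorem 4.3.** Use the chain of the ranking, and let $q^*$ be the projection of $y$ onto $M_\Gamma$. Let $S^\uparrow$ be the set of actions that lie above or equal to an element of $S$.

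The table $\max(q^*,0)\mathbf 1_{S^\uparrow}$ belongs to $M_\Gamma$ and has no larger error than $q^*$ at any entry. By uniqueness of the projection, it equals $q^*$. So $q^*\ge0$, and $q^*$ vanishes outside $S^\uparrow$.

The table $\max(q^*,\eta)$ also belongs to $M_\Gamma$. The right derivative of its loss at $\eta=0$ is
$$-2\sum_{v:\,q^*(v)=0}\pi_u(v)y(v).$$
This cannot be negative, so $q^*>0$ on $S$.

Given a triple $(i,a,a')$, choose a minimal $s\in S$ with $s_i=a$. Then $(a',s_{-i})\notin S^\uparrow$, so $q^*(s)>0=q^*(a',s_{-i})$. Hence $q^*\notin T_\Gamma$, and Lemma B.1(b) applies. ∎

**Proof of Theorem 4.4.** We may assume that $n$ is large in terms of $m$. The superior set $S$ is a uniform $R$-subset of $\mathcal U$. Put $p=R/N$. The top action is superior with probability $p$.

Label each agent's actions $0,\dots,m-1$ from lowest to highest. Fix $i$ and $a\ge1$. Let $B_k$ consist of the actions $v$ with $v_i=a$ and at most $k$ other nonzero coordinates. Its size is $V_k=V(n-1,k)$, where
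$$V(r,k)=\sum_{j\le k}\binom rj(m-1)^j.$$
The set $S$ misses $B_k$ with probability at most $(1-p)^{V_k}\le e^{-pV_k}$.

Condition on $S\cap\{v_i=a\}$, and suppose that it meets $B_k$. Choose a minimal element $s$ of $S\cap B_k$. It is also minimal in $S\cap\{v_i=a\}$. At most $(m-1)m^k$ actions outside this slice lie below $s$. Each belongs to $S$ with conditional probability at most $R/(N-N/m)=pm/(m-1)$. Therefore $(i,a)$ occurs in no minimal element of $S$ with probability at most
$$e^{-pV_k}+pm^{k+1}.\tag{4}$$

Let $k_*=\lfloor(1-\frac1{2m})n\rfloor$. Chebyshev's inequality gives $V_{k_*}\ge m^{n-1}/2$, so $pV_{k_*}\ge R/(2m)\ge2\ln n$. Take the least $k$ with $pV_k\ge2\ln n$. Then $k\le k_*$, and the first term of (4) is at most $n^{-2}$.

If $k\le2$, the second term is at most $m^3p$. For the other case, note that leaving one coordinate unrestricted gives $V(r,j)\ge mV(r-1,j-1)$. Hence, for $2\le j\le k_*$,
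$$V_j\ge m^{j-2}\binom{n+1-j}{2}\ge\frac{m^jn^2}{8m^4}.$$
If $k\ge3$, this bound with $j=k-1$ and the inequality $pV_{k-1}<2\ln n$ give $pm^{k+1}\le16m^6n^{-2}\ln n$.

A union bound over the $n(m-1)$ pairs $(i,a)$ proves the probability estimate. For the last assertion, fix one ranking for each possible top action and apply Markov's inequality to the number of failures. ∎

### B.3. Theorem on Mixers with Increasing Differences

We first verify the claim about convex networks. Consider the nondecreasing functions $F$ for which $F(x+\xi)-F(x)$ is nondecreasing in $x$ for every vector $\xi\ge0$. This class contains constants and coordinates, and it is closed under nonnegative combinations. It is also closed under composition with a nondecreasing convex $h$, because $h(z+\delta)-h(z)$ is nondecreasing in both $z$ and $\delta\ge0$. The claim follows by induction on depth.

**Proof of Theorem 5.1. First, we prove (a) and (b).** Every superior action differs from $u$ in some coordinate. Hence some agent $i$ satisfies
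$$\sum_{v_i\ne u_i}y(v)\ge\frac1n\sum_vy(v).$$

Consider any parameter at which $u$ is greedy. Put $t=q(u)$ and $g=t-q\ge0$. By monotonicity, the entries with $v_i\ne u_i$ carry at least a fraction $1-1/m\ge1/n$ of $\sum_vg(v)$.

Let $p=y+g$ and $P=\sum_v\pi_u(v)p(v)\ge\epsilon\bar y$. Since $p(u)=0$ and $\pi_u$ is constant away from $u$,
$$\sum_{v_i=u_i}\pi_u(v)p(v)\le(1-1/n)P.\tag{5}$$

For $v_i=u_i$, let $D(v)=\partial q(v)/\partial Q_i(u_i)$. These derivatives exist for almost every value of $Q_i(u_i)$. Monotonicity and increasing differences give $0\le D(v)\le D(u)=D$. Thus
$$\bar D=\sum_{v_i=u_i}\pi_u(v)D(v)\in[\pi_u(u)D,\,D].$$
Using $q-y=t-p$, we obtain
$$\tfrac12\partial_bL=t-P,\qquad \tfrac12\partial_{Q_i(u_i)}L=t\bar D-\sum_{v_i=u_i}\pi_u(v)p(v)D(v).$$
Together with (5), this gives
$$\partial_{Q_i(u_i)}L-\bar D\,\partial_bL\ \ge\ 2PD\Big(\pi_u(u)-1+\frac1n\Big)\ \ge\ \gamma D.\tag{6}$$

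For (a), move $b$ to its optimal value. Then lower $Q_i(u_i)$ until it ties with another action, keeping $b$ optimal. The loss is Lipschitz along this second segment, and $\partial_bL=0$ on it. By (6), the derivative of the loss along the segment is nonpositive almost everywhere.

For (b), apply Cauchy–Schwarz to (6) and use $\bar D\le D$. The time bound follows because gradient flow decreases the nonnegative loss at rate $\|\nabla L\|^2$.

**Second, we prove (c).** Use the rescaled weights and the star at $u$. Whenever $u$ is greedy, changing coordinates one at a time and using increasing differences gives $g(v)\le\sum_ig(v_i,u_{-i})$. Summing over $v$,
$$\sum_vg(v)\le m^{n-1}\sum_{d(u,v)=1}g(v),\tag{7}$$
with equality for additive tables.

Let $\Phi=n(m-1)m^{n-1}-(N-1)$. The hypothesis on $\epsilon$ is equivalent to $\Phi>\rho$. Choose $\alpha>0$ with $n\alpha<\Phi/\rho-1$, and set
$$q^*(v)=\Phi/\rho-\alpha\,d(u,v).$$
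Define $y(u)=0$ and
$$y(v)=q^*(v)-1+m^{n-1}\mathbf 1\{d(u,v)=1\}>0\qquad(v\ne u).$$
The weighted sum of $y-q^*$ is zero. Hence, for any table $q$ with $g=q(u)-q$,
$$\langle y-q^*,q\rangle=\sum_vg(v)-m^{n-1}\sum_{d(u,v)=1}g(v).$$
By (7), this is nonpositive on the wall and zero at $q^*$. So $L(q_\theta)\ge L(q^*)+\|q_\theta-q^*\|^2$ on the wall. The table $q^*$ is additive and lies in $M_\Gamma\setminus T_\Gamma$, so Lemma B.1(b) applies. ∎

### B.4. Theorem on Activations

We use the rescaled weights throughout this subsection.

**Lemma B.2.** *Let $H\ge2N$ and fix the utilities in (2). The realizable tables form a convex cone containing the constants. For every $\ell$, any two mixer parameters in $\{L<\ell\}$ are joined by a path in that set.*

*Proof.* By the conic Carathéodory theorem, a nonnegative combination of unit tables equals a nonnegative combination of at most $N$ of them. This proves the first assertion. It also lets us move $c$ along a segment, without changing $q$, until at most $N$ units are active.

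An active unit can be moved to an idle slot without changing $q$. To do so, move the inner parameters of the idle slot to match it, and then transfer the output coefficient. Given two parameters, place their active units in slots $1,\dots,N$ and $N+1,\dots,2N$ respectively. Adjust the idle units until the inner parameters agree. Finally, interpolate $(b,c)$, in which the loss is convex. ∎

**Proof of Theorem 5.2(a).** Put $\lambda=(n+1)\rho$, so that $\kappa>4\lambda$. There are points of differentiability $x<z$ with
$$h'(x)>4\lambda h'(z).$$
Otherwise, integration would give (3) with $K=4\lambda$. In particular $h'(x)>0$, so $\Delta=(h(z)-h(x))/(n-1)>0$.

By continuity, choose $z=z_1>\dots>z_n=x$ with $h(z_{i-1})-h(z_i)=\Delta$. Also choose $\xi>0$ with
$$\max\{h(z)-h(z-\xi),\ h(x)-h(x-\xi)\}=\Delta.$$

Fix $u$ and an action $a\ne u_1$ of agent 1. Define the utilities as follows:

- Every $u_i$ has utility $0$.
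- For $i\ge2$, the other actions of agent $i$ have utility $z_i-z_{i-1}$.
- The action $a$ has utility $-\delta$, and any remaining actions of agent 1 have utility $-\xi$.

Let $q^\delta(v)=h(z+\sum_iQ_i(v_i))/\Delta$, and use the star at $u$. The entries of $q^0$ lie in $[q^0(u)-n,\,q^0(u)]$. For each triple other than $(1,u_1,a)$, the two corresponding slices of $q^0$ differ by $1$ at some entry.

Let $s=(a,u_{-1})$. Let $v$ agree with $u$ in coordinate 1 only, and let $v'=(a,v_{-1})$. Writing $\mathbf 1_s$ for the indicator table of $s$, define
$$y=q^0+\lambda(\mathbf 1_s-\mathbf 1_u/\rho)+\tfrac14(\mathbf 1_v-\mathbf 1_{v'}).$$
Then $y(u)=q^0(u)-n-1$ is the unique minimum of $y$. After adding one constant to $y$ and to every $q^\delta$, we may assume $y(u)=0$.

Since $q^0(u)=q^0(s)$ and $q^0(v)=q^0(v')$,
$$L(q)-L(q^0)=\|q-q^0\|^2+2\lambda\,(q(u)-q(s))-\tfrac12(q(v)-q(v')).\tag{8}$$

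Let $q\in T_\Gamma$. If the tied triple is $(1,u_1,a)$, the last two terms vanish. For any other tied triple, $\|q-q^0\|\ge1/\sqrt2$. In addition, $q(u)\ge q(s)$ and $q(v)-q(v')\le\sqrt2\|q-q^0\|$. In both cases (8) is nonnegative.

On the other hand, local Lipschitz continuity gives $\|q^\delta-q^0\|^2=O(\delta^2)$. Hence
$$L(q^\delta)-L(q^0)=\frac{\delta}{2\Delta}\big(4\lambda h'(z)-h'(x)\big)+o(\delta)<0$$
for small $\delta>0$. Lemma B.1(a) applies with $\ell=L(q^0)$. ∎

**Proof of Theorem 5.2(b).** Let $u$ be inferior and uniquely greedy at $\theta_0$. Let $s$ maximize $y$. Choose $i$ with $a=s_i\ne u_i$, and put $s'=(a,u_{-i})$ and $\delta=Q_i(u_i)-Q_i(a)$.

For $x\in[0,\delta]$, let $Q^x$ be the utilities of $\theta_0$ with $Q_i(a)$ raised by $x$. Let $\mathcal K_x$ be the closure of the cone of tables realizable with $Q^x$. Put $C=\kappa(2\kappa^2)^N$, and define the closed convex cone
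$$\mathcal C=\{\Delta:\ \Delta(u)=0,\ \ 0\le\Delta(v)\le C\Delta(s)\text{ for all }v\}.$$

**First, we show that for each unit table $\varphi$ built on $Q^0$ and each $x$, some $\varphi'\in\mathcal K_x$ satisfies $\varphi'-\varphi\in\mathcal C$.**

Let $\psi(z)$ be the essential supremum of $h'$ on $(-\infty,z)$. This function is nondecreasing. By (3), it is finite and
$$\psi/\kappa\le h'\le\psi\quad\text{almost everywhere}.\tag{9}$$

Let $w$ be the weight of agent $i$ in the unit. If $w=0$, take $\varphi'=\varphi$. Otherwise, let $z_v(r)$ be the preactivation at $v$ under $Q^r$, and let $\varphi_r(v)=h(z_v(r))$. We have $z_v(r)\le z_u$ for all $v$, and $z_v(r)\le z_{s'}(r)$ when $v_i=a$.

Call $r\in[0,x]$ *steep* if
$$\psi(z_{s'}(r))>(2\kappa^2)^N\psi(z_s(r)).$$
Let $r_0$ be the infimum of the steep times, or $x$ if there are none. For almost every $r<r_0$, (9) shows that $d\varphi_r/dr\in\mathcal C$. So $\varphi_{r_0}-\varphi\in\mathcal C$, which settles the case of no steep time.

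Now fix a steep $r$, and abbreviate $z_v=z_v(r)$. There are at most $N$ values $\psi(z_v)$. Hence two consecutive ones, $B<A$, satisfy
$$\psi(z_s)\le B,\qquad 2\kappa^2B<A\le\psi(z_{s'}).$$
Call $v$ *high* if $\psi(z_v)\ge A$ and *low* if $\psi(z_v)\le B$. Every action is one or the other. The actions $u$ and $s'$ are high, and $s$ is low.

Let $\zeta=\sup\{z:\psi(z)<A/\kappa\}$. Low preactivations are at most $\zeta$, and high ones are at least $\zeta$. By (9), almost everywhere, $h'\le A/\kappa$ to the left of $\zeta$ and $h'\ge A/\kappa^2$ to its right. Put
$$\sigma=z_u-\zeta,\qquad\omega=h(z_u)-h(\zeta)\ge\sigma A/\kappa^2\ge2\sigma B.$$

Consider the shifted unit $\chi_r(v)=h(z_v(x)-\sigma)+\omega$, which lies in $\mathcal K_x$. Write $\chi_r-\varphi_r=\Delta_1+\Delta_2$, where
$$\Delta_1(v)=\omega-\big(h(z_v)-h(z_v-\sigma)\big),\qquad\Delta_2(v)=h(z_v(x)-\sigma)-h(z_v-\sigma).$$
Both terms vanish at $u$, and $\Delta_1\le\omega$. We need three further estimates.

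- For low $v$, we have $\Delta_1(v)\ge\omega-\sigma B\ge\omega/2$.
- For high $v$, we have $\Delta_1(v)=[h(z_u)-h(z_v)]-[h(\zeta)-h(z_v-\sigma)]\ge0$. The two intervals have equal length, and the slope is at least $A/\kappa$ on the first and at most $A/\kappa$ on the second.
- Each $\Delta_2(v)$ is an increment of $h$ over an interval to the left of $\zeta$. Its length is at most $w(\delta-r)=z_u-z_{s'}\le\sigma$. Thus $0\le\Delta_2(v)\le\sigma A/\kappa\le\kappa\omega$.

All entries of $\chi_r-\varphi_r$ therefore lie in $[0,(1+\kappa)\omega]$, and its entry at $s$ is at least $\omega/2$. Since $C\ge2(1+\kappa)$, it belongs to $\mathcal C$.

Let $r$ tend to $r_0$ through steep times. The tables $\chi_r$ are bounded, because $\omega\le h(z_u)-h(z_s(0))$. Any limit point $\varphi'$ lies in $\mathcal K_x$ and satisfies $\varphi'-\varphi_{r_0}\in\mathcal C$. Adding $\varphi_{r_0}-\varphi$ proves the first step.

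**Second, we show that $\inf_{\mathcal K_x}L\le L(\theta_0)$ for every $x$.**

Let $q$ be a nonnegative multiple of $q_{\theta_0}$ with least loss. Then $L(q)\le L(\theta_0)$ and $\|q\|^2=\langle q,y\rangle$. Put $t=\max\{q(u),0\}$. Since $q\le t$,
$$\rho t^2\le\langle q,y\rangle\le tNy(s).$$
The hypothesis on $\epsilon$ gives $\rho\ge N^2C$, so $tNC\le y(s)$.

Apply the first step to every unit of $q$. This gives $q'\in\mathcal K_x$ with $\Delta=q'-q\in\mathcal C$. The action $u$ is greedy under $Q^x$, so $q'\le q'(u)=q(u)\le t$. Therefore
$$L(q')-L(q)=\sum_{v\ne u}\Delta(v)\big(q'(v)+q(v)-2y(v)\big)\le2\Delta(s)\big(tNC-y(s)\big)\le0.$$

**Finally, we construct the path.** Fix $\ell>L(\theta_0)$. Consider the pairs consisting of $x\in[0,\delta]$ and mixer parameters whose loss under $Q^x$ is below $\ell$. This set is relatively open. Its fiber over each $x$ is nonempty by the second step and path-connected by Lemma B.2.

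By compactness, finitely many overlapping intervals cover $[0,\delta]$, each with one mixer parameter that works throughout it. Joining these parameters within fibers gives a path in $\{L<\ell\}$ from $\theta_0$ to $x=\delta$. There, $a$ ties with $u_i$. Hence $u$ is not a trap. ∎

**Proof of Theorem 5.2(c).** A constant activation has $\kappa=1$ and no traps, so assume that $h$ is nonconstant. Here $\rho=4/\epsilon-3$, and the claim is that safety is equivalent to $\kappa\le\rho$. Let $s$, $v$ and $v'$ be obtained from $u$ by changing agent 1, agent 2 and both agents, respectively.

**Suppose that $\kappa>\rho$.** Let $y$ take the values $(0,\rho+1,2,0)$ on $(u,s,v,v')$. Comparing with the constant table $1$,
$$L(q)-L(1)=\|q-1\|^2+2\rho\,(q(u)-q(s))-2\,(q(v)-q(v')).$$
On the wall of the star, the two differences are equal and nonnegative, so $L\ge L(1)$.

Since (3) fails for $K=\rho$, there is a unit $\varphi$, with $u$ uniquely greedy, such that
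$$\varphi(v)-\varphi(v')>\rho\,(\varphi(u)-\varphi(s)).$$
Then $L(1+c\varphi)<L(1)$ for small $c>0$. By Lemma B.1(a), $u$ is a trap.

**Suppose that $\kappa\le\rho$.** Let $y$ be any clipped target, and let $u$ be inferior and uniquely greedy at $\theta_0$. Let $q^*$ be the projection of $y$ onto the closure of the cone realizable with the utilities of $\theta_0$. Put $t=q^*(u)$, $g=t-q^*$ and $r=y-q^*$. By symmetry, assume $g(s)\le g(v)$. Monotonicity and (3) give
$$0\le g(v')-g(v)\le\kappa g(s).\tag{10}$$

The residual is orthogonal to the constants, so $\rho t=r(s)+r(v)+r(v')$. Equivalently, $(\rho+3)t$ is the sum of the entries of $y+g$, and thus $t>0$. The cone contains $-(\mathbf 1_v+\mathbf 1_{v'})$, so $r(v)+r(v')\ge0$. Finally, $r$ is orthogonal to $q^*$ and hence to $g$. This last identity can be written as
$$0=\rho t\,g(s)+\big(r(v)+r(v')\big)\big(g(v)-g(s)\big)+r(v')\big(g(v')-g(v)\big).$$

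Assume for a contradiction that $g(s)>0$. Then $r(v')\ge g(v')-t>-t$. By (10), the right side is strictly larger than $(\rho-\kappa)t\,g(s)\ge0$, which is impossible.

So $g(s)=0$, and (10) shows that $q^*$ does not depend on agent 1. It is therefore realized by one unit with zero weight on that agent. For any $\ell>L(\theta_0)$, Lemma B.2 joins $\theta_0$ to this parameter within $\{L<\ell\}$. We can then move $Q_1$ to a tie at constant loss. Hence $u$ is not a trap. ∎

## Appendix C. Limitations

We analyze one history with exact targets, and we do not model parameter sharing across histories or rounds. A trap captures an open set of initializations, but we do not estimate its probability under a particular initializer. Its barrier may be low enough for noisy or large updates to cross.

Safety says that an inferior greedy action can be brought to a tie without crossing a barrier. Like the original instability theorem, it does not imply convergence to a superior action. The bound for gradient flow also requires the mixer to remain sensitive to the selected agent.

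In Theorems 5.1(c), 5.2(a) and 5.2(c), the bad game depends on $\epsilon$. In Theorems 4.2–4.4 it does not. The width and exploration rate in Theorem 5.2(b) establish the classification but are not practical, and we do not claim that they are optimal.
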